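\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Has}{\mathrm{Has}}
\newcommand{\Dem}{\mathrm{Dem}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbf{F}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\allowdisplaybreaks

\title{Secure Multiplex Network Coding\\ with Zero Error and Zero Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure multiplex coding lets independent messages hide one another, and it usually tolerates a small leakage. We show that this tolerance gains no rate on any acyclic single-source network with fixed wiretap sets in which only the source uses randomness. Demands are arbitrary, eavesdroppers may know some messages, and the receiver of one message may be the eavesdropper on another. Everything achievable with vanishing error and weak secrecy, by linear or nonlinear codes, is achievable with zero error and exactly zero leakage, at the same rate of source randomness. The common capacity region is the almost entropic outer bound. Multi-source networks attain their outer bound in the same exact sense once a helper who knows all messages and keys is attached by private links of arbitrarily small capacity. We also give a network on which a vanishing rate of random bits suffices for exact secrecy, while a deterministic source cannot reach the same rates.
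\end{abstract}

\section{Introduction}\label{sec1}
In secure network coding \cite{caiyeung}, the source mixes its message with random bits so that an eavesdropper, called Eve, learns nothing from the links she taps. Secure multiplex coding \cite{koy} and weakly secure network coding \cite{bhattad} save these bits by using the other messages in their place. Matsumoto and Hayashi \cite{mh,mh2} did this for linear multicast networks with a random precoder, and controlled the leakage of all collections of messages at once.

Their first step was to replace the classical requirement of zero leakage by small leakage, much as one replaces zero error by small error. In an appendix added later, they observed that their leakage is an integer multiple of the logarithm of the field size, and hence is exactly zero once it is small. That argument needs linearity, and linear codes do not suffice for general networks \cite{dfz}. It thus leaves a basic question: does the relaxation enlarge the capacity region of secure multiplex network coding?

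We shall show that it does not, for acyclic noiseless networks with fixed wiretap sets and independent uniform messages, when one source knows all the messages and is the only node that randomizes (Theorem~\ref{thm:cap}). Zero error and zero leakage are reached together. The demands are arbitrary, and each eavesdropper may know any set of messages and be denied any other set. Other nodes may hold messages as side information or keys, subject to a cut condition (Definition~\ref{def:cut}).

Several messages cause a difficulty of their own. A natural plan is to remove the leakage at the price of rare decoding errors, and then to repair the errors over a private channel of low rate. But the receiver of $S_1$ may be the eavesdropper on $S_2$. She then sees every repair sent to her, and the repairs must be exactly independent of $S_2$. The same holds with the two roles exchanged. We resolve this by a theorem on entropy functions (Theorem~\ref{thm:exact}). Every limit of entropy functions can be approximated so that \emph{all} its relations of the form ``one variable is independent of a set of others'' hold exactly, while all its conditional entropies become worst-case bounds on list sizes.

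Our results relate to earlier work as follows.
\begin{itemize}
\item Mojahedian, Gohari and Aref \cite{mga} proved that weak secrecy with small error is equivalent to perfect secrecy with zero error for linear codes. We allow all codes.
\item Chan and Grant \cite{changrant} and Jalali and Ho \cite{jalaliho} bounded secure capacity regions by entropy functions. For exactly zero leakage, \cite{changrant} gives a characterization for linear codes and describes the general case as very hard. Theorem~\ref{thm:cap} gives it for the networks above. Corollary~\ref{cor:helper} gives the outer bound of a multi-source network an exact operational meaning. Without secrecy, the use of a node that knows all messages to remove decoding errors is due to \cite{changrant,langberg}, and our hints in Section~\ref{sec32} follow that idea.
\item For sharing one secret, Kaced \cite{kaced} removed recovery errors and asked whether leakage can be removed too; see also \cite{csirmaz}. Jafari and Khazaei \cite{jk} treated linear schemes. Kapre \cite{kapre} used Tverberg's theorem to obtain exact privacy of one secret when the authorized sets are the spanning sets of an almost entropic matroid. Our subject is several secrets that are recovered by, hidden from, and known to different parties. Corollary~\ref{cor:ss} covers every such structure.
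\item The scheme of \cite{mh} can work with no random bits at all. We show that, under exact secrecy on general networks, no random bits and a vanishing rate of random bits are different resources (Theorem~\ref{thm:det}).
\end{itemize}

Section~\ref{sec2} fixes the model. Section~\ref{sec3} states the exact independence theorem, builds the code from it, and determines the capacity region. Section~\ref{sec4} concludes. The exact independence theorem is proved in the Appendix.

\section{Preliminary}\label{sec2}
\subsection{Model of network coding}
All random variables have finite alphabets, and logarithms are binary. A network is a finite directed acyclic graph $(V,E)$ with link capacities $c_e>0$ and a source from which every node is reachable. The links entering and leaving $v$ form the sets $\In(v)$ and $\Out(v)$.

There are independent uniform messages $S=(S_i:i\in[T])$, where $[T]=\{1,\ldots,T\}$. Node $v$ knows the messages in $\Has(v)\subseteq[T]$ and demands those in $\Dem(v)\subseteq[T]$. The source knows all of them. A message that nobody demands plays the role of a key.

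In a code of length $m\ge1$, link $e$ carries a variable $Y_e$ with at most $2^{mc_e}$ values. The source draws its outputs from a conditional distribution given $S$. Every other node computes its outputs and its estimates as functions of $(Y_{\In(v)},S_{\Has(v)})$. We measure the randomness of the source by $H(Y_E|S)$, which is within two of the least expected number of fair coin tosses it needs \cite{knuthyao}.

Security is specified by a finite list of \emph{requirements} $(I,J,A,\lambda)$. Here $I,J\subseteq[T]$ are disjoint, $A\subseteq E$, and $\lambda\ge0$. Eve taps $A$ and knows $S_J$, and her leakage $I(S_I;Y_A|S_J)$ has the \emph{budget} $\lambda$ per time slot. The traditional eavesdropping model of \cite{mh} has $J=\emptyset$, with one requirement for each $I$ and each link set of a given size. We say that $A$ \emph{separates} $v$ if every path from the source to $v$ meets $A$.

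\begin{definition}\label{def:cut}
A network satisfies the \emph{cut condition} if $\Has(v)\subseteq J$ whenever $(I,J,A,0)$ is a requirement and $A$ separates $v$.
\end{definition}

The condition always holds when only the source knows messages. In particular, it allows Eve to tap all the links entering a receiver.

\subsection{Almost entropic functions}
A function $f$ on the subsets of a finite set $\G$ is \emph{almost entropic} if it is a limit of functions $A\mapsto H(\xi_A)$, where $\xi_A=(\xi_b:b\in A)$ are random variables. These functions form a closed convex cone \cite{zy}. We identify $b$ with $\{b\}$ and write
\[
f(B|A)=f(A\cup B)-f(A),\qquad f(B;B'|A)=f(B|A)-f(B|A\cup B').
\]
Let $\mathcal E$ be the set of tuples $(R_1,\ldots,R_T,\rho)$ for which some almost entropic $f$ on $[T]\cup E$ satisfies
\begin{align}
&f(i)=R_i\ \ (i\in[T]),\qquad f([T])=\textstyle\sum_iR_i,\label{e1}\\
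&f(e)\le c_e\ \ (e\in E),\label{e2}\\
&f(\Out(v)\cup\Dem(v)\,|\,\In(v)\cup\Has(v))=0\ \ \text{for every non-source }v,\label{e3}\\
&f(I;A|J)\le\lambda\ \ \text{for every requirement},\label{e4}\\
&f(E\,|\,[T])\le\rho.\label{e5}
\end{align}

\section{Construction of exactly secure multiplex network coding}\label{sec3}
\subsection{Exact independence theorem}
Two values are called \emph{compatible} if they occur together with positive probability.

\begin{theorem}\label{thm:exact}
Let $f$ be almost entropic on $\G$, and let $\eta>0$. For infinitely many integers $N$ there are random variables $(Z_b:b\in\G)$ such that, for all $b\in\G$ and $A,B\subseteq\G$:
\begin{itemize}
\item[(a)] $Z_b$ is uniform on a set whose size lies between $2^{N(f(b)-\eta)}$ and $2^{Nf(b)}$;
\item[(b)] if $f(b|A)=f(b)$, then $Z_b$ is exactly independent of $Z_A$;
\item[(c)] each value of $Z_A$ is compatible with at most $2^{N(f(B|A)+\eta)}$ values of $Z_B$;
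\item[(d)] each value of $Z_A$ has probability at most $2^{-N(f(A)-\eta)}$.
\end{itemize}
\end{theorem}

The proof is in the Appendix. Property (b) will give zero leakage and (c) will give zero error. By (c) and (d),
\begin{equation}
|H(Z_A)-Nf(A)|\le\eta N\quad\text{for all }A.\label{eq:ent}
\end{equation}

\subsection{Description of the proposed scheme}\label{sec32}
Assume the cut condition, and let $f$ satisfy Eqs.\ (\ref{e1})--(\ref{e5}). Take the variables of Theorem~\ref{thm:exact} on $\G=[T]\cup E$, with $\eta N\ge1$. By Eq.\ (\ref{e1}), (a) and (b), the variables $Z_1,\ldots,Z_T$ are independent and uniform. We use them as the messages, so $S_i=Z_i$. Given $S$, the source draws $Z_E$ from its conditional distribution.

Let $v$ be a non-source node. By Eq.\ (\ref{e3}) and (c), each value of $Z_{\In(v)\cup\Has(v)}$ leaves a list of at most $2^{\eta N}$ values of $Z_{\Out(v)\cup\Dem(v)}$. The \emph{hint} $U_v$ is the position of the true value in that list. We regard it as an element of a cyclic group of order $\lceil2^{\eta N}\rceil\le2^{2\eta N}$.

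Choose one path from the source to $v$. For every requirement whose link set does not separate $v$, choose a further path to $v$ avoiding that set. The source splits $U_v$ into one share per chosen path, uniformly subject to the shares summing to $U_v$. It uses fresh randomness for each $v$.

Link $e$ carries $Z_e$ and the shares whose paths use $e$. Node $v$ forwards the shares in transit, adds up its own shares, and reads $Z_{\Out(v)\cup\Dem(v)}$ from its list. By induction in topological order, every node is always correct.

Let $\Gamma$ be the total number of chosen paths, which does not depend on $\eta$ or $N$. Link $e$ takes at most $2^{N(c_e+2\Gamma\eta)}$ values. Hence this is a code of length
\[
m=\lceil N(1+2\Gamma\eta/\min_ec_e)\rceil .
\]
Its rates are $R_i+O(\eta)$. By (c) and Eq.\ (\ref{e5}),
\begin{equation}
H(Y_E|S)\le N(\rho+\eta+2\Gamma\eta).\label{eq:rand}
\end{equation}

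\subsection{Security analysis of the proposed scheme}\label{sec33}
For any requirement, Eqs.\ (\ref{e4}) and (\ref{eq:ent}) give
\begin{equation}
I(S_I;Y_A|S_J)\le I(Z_I;Z_A|Z_J)+2\Gamma\eta N\le N(\lambda+4\eta+2\Gamma\eta).\label{eq:leak}
\end{equation}
We now show that the leakage is exactly zero when $\lambda=0$. Define
\[
W=J\cup A\cup\bigcup_{v\text{ separated by }A}\bigl(\In(v)\cup\Has(v)\cup\Out(v)\cup\Dem(v)\bigr).
\]
A link entering a separated node either belongs to $A$ or leaves a separated node. The messages known to a separated node belong to $J$. Hence Eq.\ (\ref{e3}), applied in topological order, gives $f(W|J\cup A)=0$. Therefore
\[
f(I|W)=f(I|J\cup A)=f(I|J)=\sum_{i\in I}f(i).
\]
By the chain rule and subadditivity, $f(i|W\cup(I\setminus i))=f(i)$ for each $i\in I$. By (b), each such $Z_i$ is independent of $Z_{W\cup(I\setminus i)}$. Thus $S_I$ is independent of $Z_W$.

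If $A$ separates $v$, then $U_v$ is a function of $Z_W$. If it does not, then Eve misses a share of $U_v$. The shares of $U_v$ that she sees are then uniform, and independent of $Z_\G$ and of the shares of the other hints. So $(Y_A,S_J)$ can be generated from $Z_W$ and independent randomness, and
\begin{equation}
I(S_I;Y_A|S_J)=0.\label{eq:zero}
\end{equation}

\subsection{Capacity consideration of the proposed scheme}
\begin{definition}\label{def:ach}
A tuple $(R_1,\ldots,R_T,\rho)$ is \emph{weakly achievable} if for every $\epsilon>0$ there is a code, of some length $m$, with error probability at most $\epsilon$ and
\[
|H(S_i)/m-R_i|\le\epsilon,\qquad H(Y_E|S)\le m(\rho+\epsilon),\qquad I(S_I;Y_A|S_J)\le m(\lambda+\epsilon)
\]
for all messages and requirements. It is \emph{exactly achievable} if the codes can also be chosen with error probability zero, and with leakage zero for every requirement having $\lambda=0$.
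\end{definition}

The rates are constrained from both sides because a message is also a resource for hiding the others.

\begin{theorem}\label{thm:cap}
For a network satisfying the cut condition, the weakly achievable region and the exactly achievable region both equal $\mathcal E$.
\end{theorem}

\noindent\emph{Proof.}
Letting $\eta\to0$ in Section~\ref{sec32} and Eqs.\ (\ref{eq:rand})--(\ref{eq:zero}) shows that every point of $\mathcal E$ is exactly achievable. Exact achievability implies weak achievability.

For a weakly achievable tuple, take codes with $\epsilon\to0$, and divide the entropy function of $(S,Y_E)$ by $m$. These functions are almost entropic and bounded, so a subsequence converges to an almost entropic $f$. Fano's inequality gives Eq.\ (\ref{e3}). The other conditions pass directly to the limit. \qed

\medskip
We next consider a \emph{multi-source network} $\mathcal N$. This is an acyclic network with no distinguished source, in which every node encodes deterministically from its inputs and the messages it knows. Private and shared keys are counted among the messages. No cut condition is assumed. Let $\mathcal E(\mathcal N)$ be the set of $R=(R_1,\ldots,R_T)$ for which an almost entropic $f$ satisfies Eqs.\ (\ref{e1})--(\ref{e4}), with Eq.\ (\ref{e3}) at every node. The limit argument above shows that it contains all weakly achievable rates. Form $\mathcal N_\kappa$ by adding a source that knows all messages and has an untapped link of capacity $\kappa$ to each node.

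\begin{corollary}\label{cor:helper}
We have $R\in\mathcal E(\mathcal N)$ if and only if $(R,0)$ is exactly achievable on $\mathcal N_\kappa$ for every $\kappa>0$.
\end{corollary}

\noindent\emph{Proof.}
No node of $\mathcal N_\kappa$ is separated, so Theorem~\ref{thm:cap} applies. A function $f$ for $\mathcal N$ extends to $\mathcal N_\kappa$ with the value zero on the new links, and has $f(E|[T])=0$ by Eq.\ (\ref{e3}). Conversely, a function for $\mathcal N_\kappa$ restricts to one satisfying the conditions for $\mathcal N$, except that the left side of Eq.\ (\ref{e3}) is only at most $\kappa$. Take a limit point as $\kappa\to0$. \qed

\medskip
In multi-secret sharing, a dealer gives a share $Y_p$ to each participant $p\in\mathcal P$. A structure lists recovery conditions $H(S_I|Y_Q)=0$ and privacy conditions $I(S_I;Y_Q|S_J)=0$, for coalitions $Q\subseteq\mathcal P$ that are nonempty in the recovery conditions.

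\begin{corollary}\label{cor:ss}
Let $f$ be almost entropic on $[T]\cup\mathcal P$, with $f([T])=\sum_if(i)$. Suppose that $f$, in place of entropy, satisfies all the listed conditions. For every $\epsilon>0$ there are an integer $m$ and a scheme with independent uniform secrets that satisfies them exactly. It has $|H(S_i)/m-f(i)|\le\epsilon$, and $Y_p$ takes at most $2^{m(f(p)+\epsilon)}$ values.
\end{corollary}

\noindent\emph{Proof.}
Join the dealer to each $p$. For each recovery condition, add a node that demands $S_I$ and has a link from each $p\in Q$. Give all links at $p$ the capacity $f(p)+\epsilon$. A privacy condition becomes a requirement of budget zero on the links from the dealer to $Q$. Extend $f$ by treating each link at $p$ as a copy of $p$, and apply Theorem~\ref{thm:cap}. \qed

\subsection{Necessity of the remaining random bits}
When $\rho=0$, our source still uses $o(m)$ random bits. These cannot always be removed.

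\begin{theorem}\label{thm:det}
There are a network satisfying the cut condition and rates $R$ with the following property. The tuple $(R,0)$ is exactly achievable. But for small $\epsilon$, no code with a deterministic source meets the bounds of Definition~\ref{def:ach} with zero leakage on the requirements of budget zero, even if error probability $\epsilon$ is allowed.
\end{theorem}

We use two known facts. The first is the conditional inequality of Zhang and Yeung \cite{zy}, in the form given in \cite{kr}: for random variables $a,b,c,d$,
\begin{equation}
I(a;b)=I(a;b|c)=0\ \Longrightarrow\ I(c;d)\le I(c;d|a)+I(c;d|b).\label{eq:zy}
\end{equation}
The second is due to Mat\'u\v s \cite{matus}; see \cite[Theorem 9]{csirmaz}. If $f$ is almost entropic, $X\subseteq\G$ and $t\ge0$, then $f$ remains almost entropic after adjoining an element $e$ with
\begin{equation}
f(A\cup e)=\min\{f(A)+t,\ f(A\cup X)\}\qquad(A\subseteq\G).\label{eq:pe}
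\end{equation}

\noindent\emph{Proof of Theorem~\ref{thm:det}.}
We start from a distribution of Kaced and Romashchenko \cite{kr}. Let $abcd$ equal $1011$ with probability $p$, and each of $0001$, $0100$, $1001$, $1101$ with probability $(1-p)/4$. Then $d$ is a function of $(a,b)$, and
\[
I(a;b|c)=I(c;d|a)=I(c;d|b)=0,\qquad I(a;b)=O(p^2),\qquad I(c;d)=p\log\tfrac43+O(p^2).
\]
Fix $p>0$ with $I(c;d)>I(a;b)$. Write $c$ as a function of $(a,u)$ and $b$ as a function of $(c,k)$, with $a,u,k$ independent. Let $w$ be a further independent fair bit.

Apply Eq.\ (\ref{eq:pe}) twice to the entropy function of these variables, with $X=\{a\}$. Adjoin $a_1$ with $t=H(a|b)$, and then $a_2$ with $t=I(a;b)$. The pair $(a_1,a_2)$ determines $a$ and is determined by it. Name the elements $a_1$, $(a_2,u)$, $k$, $w$ as the messages $1,2,3,4$. In the resulting function $f$ they are independent and determine everything. Moreover $f(1;b)=0$, and
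\begin{equation}
f(c;d|1)+f(c;d|b)\le f(a_2)<f(c;d).\label{eq:viol}
\end{equation}
Put $R_i=f(i)$.

The network has links $c,d,k$ leaving the source, and a link $b$ leaving the head of $k$. These four links have distinct heads. A further link goes from the head of $c$ to the head of $k$. For each
\[
X\in\bigl\{\{b\},\{c\},\{d\},\{b,c,d\},\{1,c,d\}\bigr\}
\]
there is a receiver demanding all messages. It has a link from the head of each link in $X$, and a link of capacity $f([4])-f(X)\ge1$ from the source. It knows $S_1$ if $1\in X$. All other links have capacity $f([4])$. The leakages
\begin{equation}
I(S_3S_4;Y_c|S_1S_2),\qquad I(S_1S_2S_4;Y_k|S_3),\qquad I(S_1;Y_b)\label{eq:three}
\end{equation}
have budget zero. For $A=\{c,d\},\{b,c\},\{b,d\}$, the leakage $I(S;Y_A)$ has budget $f(A)$. For $e=c,d$, the leakage $I(S_2S_3S_4;Y_e|S_1)$ has budget $f(e|1)$.

The only non-source node that knows a message has an untapped link from the source, so the cut condition holds. Represent each link from the source to a receiver by Eq.\ (\ref{eq:pe}), along the set $[4]$ and with $t$ equal to its capacity. Represent the forwarding links by copies. Then Eqs.\ (\ref{e1})--(\ref{e5}) hold with $\rho=0$, and Theorem~\ref{thm:cap} gives the first claim.

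Now take a code with a deterministic source for which the quantities (\ref{eq:three}) vanish. Then $Y_c$ is a function of $(S_1,S_2)$ and $Y_k$ is a function of $S_3$. Since $Y_b$ is a function of $(Y_c,Y_k)$, we get $I(S_1;Y_b|Y_c)=0$. So Eq.\ (\ref{eq:zy}) applies to $(S_1,Y_b,Y_c,Y_d)$. Denoting variables by their indices, it reads
\[
H(1)+H(b)+H(c)+H(d)+H(bcd)+H(1cd)\le H(cd)+H(bc)+H(bd)+H(1c)+H(1d).
\]
Suppose such codes exist with $\epsilon\to0$. By the rates and Fano's inequality at the receivers, each term $H(X)$ on the left is at least $m(f(X)-o(1))$. Since $Y_E$ is a function of $S$, the budgets make each term $H(X)$ on the right at most $m(f(X)+o(1))$. Thus $f$ satisfies the same inequality, contradicting Eq.\ (\ref{eq:viol}). \qed

\section{Conclusion}\label{sec4}
On acyclic networks with fixed wiretap sets, a single randomizing source and the cut condition, secure multiplex coding has the same capacity region under exact and asymptotic requirements. This holds at every rate of source randomness, including rate zero, but can fail for a strictly deterministic source. The construction is an existence proof and gives no efficient encoder. The description of $\mathcal E$ is implicit, since membership in the almost entropic cone is undecidable \cite{yashfe}.

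\appendix[Proof of Theorem~\ref{thm:exact}]
We first make the independence relations hold up to a small relative error, using type classes as in \cite{chanyeung}. Coset coding \cite{ozarow} then makes the error exponentially small. The main step removes it, by adding noise of constant weight and changing the probabilities slightly. Correcting marginals in order of size is related to the treatment of almost $k$-wise independence in \cite{agm}. Here, however, the correction must stay near a very sparse support. For this we adapt the cone argument used for coboundary expansion \cite{lmm}.

Let $K=|\G|$, and let $\F_b$ be a finite field of size $q_b$ for each $b\in\G$. An \emph{$A$-letter} is an element of $\prod_{b\in A}\F_b$. An \emph{$A$-word} is a sequence of $n$ such letters, viewed as an array with rows $z_b\in\F_b^n$. For a signed measure on words, $\pi_A$ denotes its marginal on the rows in $A$. Inequalities between measures are pointwise. Put
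\[
k=2K^22^K.
\]
Let $\Phi_b$ be the operator on measures that adds to row $b$ a uniform vector of Hamming weight at most $k$. Write $\Phi_A=\prod_{b\in A}\Phi_b$.

A family $\D$ of pairs $(i,A)$ with $i\in A\subseteq\G$ is \emph{hereditary} if $(i,A)\in\D$ and $i\in A'\subseteq A$ imply $(i,A')\in\D$.

\begin{lemma}\label{lem:main}
Let $\D$ be hereditary. Let $0<\delta<1$ and $0<\theta\le1/3$ satisfy
\begin{equation}
3\,\theta^\delta\,2^{K2^K}\le1/2.\label{eq:theta}
\end{equation}
Let $P$ be a distribution on $\G$-letters whose marginals satisfy, for all $(i,A)\in\D$ and all $A$-letters $x$,
\begin{equation}
P_A(x)=q_i^{-1}P_{A\setminus i}(x_{A\setminus i})\,(1+u_{i,A}(x)),\qquad|u_{i,A}(x)|\le\theta.\label{eq:flat}
\end{equation}
For each $b$, let $C_b\subseteq\F_b^n$ be a subspace that projects onto every set of at most $\delta n$ coordinates. If $n$ is large enough, there is a probability distribution $\nu\le2\Phi_\G P^n$ on $\G$-words under which, for every $(i,A)\in\D$, the coset $z_i+C_i$ is uniform and independent of $z_{A\setminus i}$.
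\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:exact}.}
We take $Z_b$ constant when $f(b)=0$, so we may assume $f(b)>0$ for all $b$. Let $\D$ consist of the pairs $(i,A)$ with $i\in A$ and $f(i|A\setminus i)=f(i)$. It is hereditary by submodularity, and it contains every $(i,\{i\})$. Fix small $\alpha,\delta>0$ with $6\alpha<\min_bf(b)$, and then $\theta$ as in Lemma~\ref{lem:main}.

Choose variables $\xi_\G$ with rational probabilities such that $|H(\xi_A)-f(A)|\le\alpha$ for all $A$. Let $\ell$ be a large multiple of the common denominator. Let $X$ be uniform on the sequences of length $\ell$ whose type is the distribution of $\xi_\G$. By symmetry, each $X_A$ is uniform on its type class $\Omega_A$, and for large $\ell$,
\[
\bigl|\log|\Omega_A|-\ell f(A)\bigr|\le2\alpha\ell .
\]
Given $X_A$, the variable $X_B$ is uniform on $|\Omega_{A\cup B}|/|\Omega_A|$ values.

Put $q_b=2^{\lfloor\ell(f(b)-5\alpha)\rfloor}$, and choose uniformly random maps $g_b:\Omega_b\to\F_b$. Fix $(i,A)\in\D$ and a value of $X_{A\setminus i}$. Then $X_i$ is uniform on at least $q_i2^{\alpha\ell}$ values. By the Chernoff bound, the fraction of them sent to a given element of $\F_i$ lies between $(1-\theta)/q_i$ and $(1+\theta)/q_i$, except with probability $2\exp(-\theta^22^{\alpha\ell}/3)$. There are $2^{O(\ell)}$ such events. For large $\ell$ we can therefore fix maps with no exception.

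Let $P$ be the distribution of $(g_b(X_b):b\in\G)$. Averaging over the values of $X_{A\setminus i}$ with given images yields Eq.\ (\ref{eq:flat}). The case $A=\{i\}$ shows that each fiber of $g_i$ has at most $2|\Omega_i|/q_i\le2^{8\alpha\ell}$ elements. Hence, under $P$, each $A$-letter is compatible with at most $2^{\ell(f(B|A)+12K\alpha)}$ $B$-letters, and has probability at most $2^{-\ell(f(A)-12K\alpha)}$.

Now fix $P$, let $n$ grow, and put $N=\ell n$. Let $d=\lfloor\delta n\rfloor$ and $r=\lceil d+n/\log q_b\rceil$. Choose $n$ columns in $\F_b^r$ one at a time, each outside the span of any $d-1$ or fewer earlier ones. This is possible because $2^nq_b^{d-1}<q_b^r$. The row space $C_b$ has the property required in Lemma~\ref{lem:main}, and
\[
\log|C_b|\le n+(\delta n+1)\log q_b\le\beta N,\qquad\text{where }\beta=1/\ell+2\delta f(\G).
\]
Draw $z$ from $\nu$, and set $Z_b=z_b+C_b$.

Lemma~\ref{lem:main} gives (b) and the uniformity in (a). The logarithm of the number of cosets lies between $N(f(b)-5\alpha-2\beta)$ and $Nf(b)$.

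For (c), each word $z$ in the support of $\nu$ is within distance $k$, in every row, of a word $x$ in the support of $P^n$. A value of $Z_A$ leaves at most $2^{K\beta N}$ choices of $z_A$, and each of these leaves $n^{O(1)}$ choices of $x_A$. Each $x_A$ leaves at most $2^{N(f(B|A)+12K\alpha)}$ choices of $x_B$, and each $x_B$ leaves $n^{O(1)}$ choices of $z_B$.

For (d), adding independent noise does not increase the largest probability. So a value of $Z_A$ has probability at most $2\cdot2^{K\beta N}2^{-N(f(A)-12K\alpha)}$.

Taking $\alpha,\delta$ small, then $\ell$ large, and then $n$ large makes every loss smaller than $\eta N$. \qed

\medskip
It remains to prove Lemma~\ref{lem:main}. From now on, implied constants may depend on $K$ and the fields, but not on $n$. Let $Q=\prod_bq_b$.

Fix $B\subseteq\G$. For $A\supseteq B$, define the measure $\Lambda_A(x)=P_B(x_B)$ on all $A$-letters, with $P_\emptyset=1$. On $A$-words, define
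\[
M_A^j=\sum_{J\subseteq[n],\ |J|\le j}\ \bigotimes_{t\notin J}P_A\otimes\bigotimes_{t\in J}\Lambda_A .
\]
Thus $M_A^0=P_A^n$, and $M_A^j$ allows arbitrary changes at $j$ positions, but only outside the rows in $B$.

Let $A,A'\supseteq B$. A Markov kernel from $A$-letters to $A'$-letters that keeps the symbols in $B$ maps $P_A$ to at most $\Lambda_{A'}$, and $\Lambda_A$ to at most $Q\Lambda_{A'}$. This gives two rules for such kernels.
\begin{itemize}
\item[(R1)] If each position is acted on by a kernel that maps $P_A$ to $P_{A'}$, then $M_A^j$ is mapped to at most $Q^jM_{A'}^j$.
\item[(R2)] An arbitrary kernel on $A$-letters, acting at one position, maps $M_A^j$ to at most $2QM_A^{j+1}$.
\end{itemize}
A signed measure $r$ on $A$-words is \emph{balanced in $b$} if $\pi_{A\setminus b}r=0$.

\begin{lemma}\label{lem:ext}
Let $B\subseteq F\subseteq A\subseteq\G$, and let $j$ be a constant. Suppose that $|r|\le M_A^j$ and that $r$ is balanced in every $b\in A\setminus F$. Then there is a signed measure $\gamma$ on $\G$-words, balanced in every $b\in A\setminus F$, with
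\[
\pi_A\gamma=r,\qquad|\gamma|\le n^{O(1)}M_\G^{j+2|A\setminus F|}.
\]
\end{lemma}

\noindent\emph{Proof.}
Conditional distributions given letters of probability zero are chosen arbitrarily. Write $A\setminus F=\{b_1,\ldots,b_g\}$. We use induction on $g$. If $g=0$, extend each letter $x_A$ by drawing the remaining symbols from $P(\cdot|x_A)$, and apply (R1).

Let $g\ge1$. For a position $t$ and an $(A\setminus F)$-letter $a$, let $L_{t,a}$ be multiplication by $P(a|z_{F,t})$. Let $\Psi^h_{t,a}$ overwrite position $t$ of row $b_h$ with $a_{b_h}$. These operators preserve balance in each of $b_1,\ldots,b_g$. Indeed, $L_{t,a}$ depends only on the rows in $F$. The operator $\Psi^h_{t,a}$ commutes with summing out any other row, and has no effect once row $b_h$ is summed out.

Define $r_0=r$ and
\[
r_t=\sum_a\Psi^1_{t,a}\cdots\Psi^g_{t,a}L_{t,a}\,r_{t-1}.
\]
This step redraws the symbols outside $F$ at position $t$, given those in $F$. It preserves $P_A$, so $|r_t|\le Q^jM_A^j$ by (R1). After all positions are redrawn, the result depends linearly on $\pi_Fr=0$. Hence $r_n=0$.

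Since $\sum_aL_{t,a}=\id$, telescoping over positions and then over rows gives
\[
r=\sum_{t=1}^n\sum_a\sum_{h=1}^g(\id-\Psi^h_{t,a})\,r_{t,a,h},\qquad
r_{t,a,h}=\Psi^1_{t,a}\cdots\Psi^{h-1}_{t,a}L_{t,a}\,r_{t-1}.
\]
Each $r_{t,a,h}$ is balanced in $b_1,\ldots,b_g$, and $|r_{t,a,h}|\le2Q^{j+1}M_A^{j+1}$ by (R2). Apply the induction hypothesis with $F\cup b_h$ in place of $F$. It gives an extension $\gamma_{t,a,h}$ that is balanced in every $b_{h'}$ with $h'\ne h$, and is bounded by $n^{O(1)}M_\G^{j+2g-1}$. Put
\[
\gamma=\sum_{t,a,h}(\id-\Psi^h_{t,a})\,\gamma_{t,a,h}.
\]
Then $\pi_A\gamma=r$. The factor $\id-\Psi^h_{t,a}$ makes each term balanced in $b_h$ and keeps its other balances. There are $O(n)$ terms, so (R2) gives the bound. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:main}.}
Write $\mu=P^n$. Let $\Delta_i$ be the average over translations of row $i$ by $C_i$, minus the average over translations of row $i$ by $\F_i^n$. The independence to be proved is
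\begin{equation}
\Delta_i\pi_A\nu=0\qquad\text{for all }(i,A)\in\D.\label{eq:goal}
\end{equation}
We have $\Delta_i^2=\Delta_i$, and every measure in the image of $\Delta_i$ is balanced in $i$. All the operators $\Delta_i$ and $\Phi_b$ commute, because they are convolutions.

\emph{Step 1: two estimates.}
Let $(i,A)\in\D$. In Eq.\ (\ref{eq:flat}), take $u_{i,A}=0$ where $P_{A\setminus i}$ vanishes. Then $u_{i,A}$ has mean zero in $x_i$. Expand the product of the factors $1+u_{i,A}$ over the $n$ positions. By the property of $C_i$, the operator $\Delta_i$ annihilates each term involving at most $\delta n$ positions. It maps each other term to a function bounded by $\theta^{\delta n}$. Since $1+u_{i,A}\ge2/3$,
\begin{equation}
|\Delta_i\pi_A\mu|\le2^n\theta^{\delta n}q_i^{-n}P_{A\setminus i}^n\le(3\theta^\delta)^nP_A^n.\label{eq:small}
\end{equation}

Next let $B\subseteq A$. A translation of the symbol $x_i$ maps $P_A$ to at most $\frac{1+\theta}{1-\theta}P_A\le2P_A$. If $i\notin B$, it fixes $\Lambda_A$. If $i\in B$, then $(i,B)\in\D$, so it maps $\Lambda_A$ to at most $2\Lambda_A$. Therefore
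\begin{equation}
|r|\le M_A^j\ \Longrightarrow\ |\Delta_ir|\le2^{n+1}M_A^j.\label{eq:norm}
\end{equation}

\emph{Step 2: a signed correction for each $B\subseteq\G$.}
We construct a signed measure $\gamma_B$ with
\begin{equation}
\Delta_i\pi_A(\mu-\gamma_B)=0\ \text{ for all }(i,A)\in\D\text{ with }A\supseteq B,
\qquad|\gamma_B|\le n^{O(1)}2^{-n}M_\G^k,\label{eq:corr}
\end{equation}
where $M$ is defined with respect to this $B$.

Start with $\gamma=0$, and process the pairs with $A\supseteq B$ in order of nondecreasing $|A|$. At the pair $(i,A)$, put $r=\Delta_i\pi_A(\mu-\gamma)$. It is balanced in $i$. For $b\in A\setminus B$ with $b\ne i$, the pair $(i,A\setminus b)$ has already been processed, so $r$ is balanced in $b$. Lemma~\ref{lem:ext} with $F=B$, applied after scaling, extends $r$ to a measure $\gamma'$ balanced in every $b\in A\setminus B$. Replace $\gamma$ by $\gamma+\gamma'$.

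The equation for $(i,A)$ now holds, because $r-\Delta_ir=0$. Consider an earlier pair $(i',A')$. If $A'\ne A$, there is $b\in A\setminus A'$. This $b$ is not in $B$, so $\pi_{A'}\gamma'=0$. If $A'=A$, then $\Delta_{i'}r=0$, since $\Delta_{i'}$ commutes with $\Delta_i$. In both cases the earlier equation is preserved.

By Eqs.\ (\ref{eq:small}) and (\ref{eq:norm}), rule (R1) for marginals, and Lemma~\ref{lem:ext}, after $s$ pairs we have
\[
|\gamma|\le n^{O(1)}2^{sn}(3\theta^\delta)^nM_\G^{2Ks}.
\]
There are at most $K2^K$ pairs, so Eq.\ (\ref{eq:theta}) gives Eq.\ (\ref{eq:corr}). When $B=\emptyset$, each $\gamma'$ is balanced in some row, so $\gamma_\emptyset$ has total mass zero.

\emph{Step 3: combining the corrections.}
Define
\begin{equation}
\nu=\sum_{B\subseteq\G}\ \prod_{b\in B}(\Phi_b-\id)\,(\mu-\gamma_B)
=\Phi_\G\mu-\sum_{B\subseteq\G}\ \prod_{b\in B}(\Phi_b-\id)\,\gamma_B .\label{eq:nu}
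\end{equation}
In the first sum, the term indexed by $B$ is balanced in every $b\in B$. So $\nu$ has total mass one. Fix $(i,A)\in\D$. The terms with $B\not\subseteq A$ vanish under $\pi_A$. The terms with $B\subseteq A$ vanish under $\Delta_i\pi_A$, by Eq.\ (\ref{eq:corr}) and commutativity. This proves Eq.\ (\ref{eq:goal}).

Finally, we show that $\nu$ is nonnegative. Let $v=n^{O(1)}$ bound the sizes of the Hamming balls of radius $k$. Then $\sigma\le v\Phi_b\sigma$ for every measure $\sigma\ge0$. The term of $M_\G^k(z)$ indexed by $J$ is the $\mu$-mass of the words that differ from $z$ only at positions in $J$ and only in rows outside $B$. It is at most $v^K(\Phi_{\G\setminus B}\mu)(z)$. Hence $M_\G^k\le n^{O(1)}\Phi_{\G\setminus B}\mu$, and
\[
\Bigl|\prod_{b\in B}(\Phi_b-\id)\,\gamma_B\Bigr|\le(1+v)^K\Phi_B|\gamma_B|\le n^{O(1)}2^{-n}\,\Phi_\G\mu .
\]
For large $n$, the last sum in Eq.\ (\ref{eq:nu}) is therefore at most $\Phi_\G\mu$ in absolute value. Thus $0\le\nu\le2\Phi_\G\mu$. \qed

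\end{document}
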